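\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\naturals}{\mathbb{N}}
\newcommand{\set}{\mathcal}
\allowdisplaybreaks

\begin{document}

\title{On Multi-Stage Guessing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A guesser must recover a sequence $X^n$ and may also spend guesses on a correlated sequence $Y^n$. There are at most $k$ stages, each devoted to one of the two sequences, and the alphabets are finite. We obtain three results.
(1)~For memoryless sources, we find the least exponential growth rate of the $\rho$-th moment of the total number of guesses, for every $k$ and every $\rho>0$. The case $k=2$ corrects a formula of Graczyk and Sason, which can be too small by an arbitrarily large factor. Their formula is the exponent for an unlimited number of stages.
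(2)~For strictly positive joint PMFs, we determine exactly when their formula holds for two stages. Under explicit non-degeneracy conditions, the $k$-stage exponent exceeds it by $(\gamma+o(1))/k^2$ for an explicit $\gamma>0$, the least moment with unlimited stages has a prefactor of order $n^{-(1+\rho)/2}$, and order $\sqrt n$ stages are necessary and sufficient to attain that moment within a constant factor.
(3)~For functions of stationary, irreducible and aperiodic finite Markov chains, we give a multi-letter formula for every $k$, with an explicit error bound.
\end{abstract}

\noindent\textbf{Keywords}: Guessing, side information, method of types, R\'enyi entropy, exact asymptotics, hidden Markov sources.

\section{Introduction}

In the guessing problem of Massey \cite{Massey} and Arikan \cite{Arikan}, candidates for a random variable are tested one at a time until the right one is found. For an i.i.d.\ sequence $X^n$, Arikan showed that the least $\rho$-th moment of the number of tests has exponent $\rho H_{\frac1{1+\rho}}(X)$. The exponent drops to $\rho H_{\frac1{1+\rho}}(X|Y)$ if a jointly i.i.d.\ sequence $Y^n$ is known for free.

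Graczyk and Lapidoth \cite{GL} and Graczyk and Sason \cite{GS} considered side information that has to be guessed as well. Their guesser first tests a list of candidates for $Y^n$ and then, successful or not, turns to $X^n$. Theorem~3 of \cite{GS} states that, for pairs drawn i.i.d.\ from a probability mass function (PMF) $P$, the least exponent of this two-stage procedure is
\begin{equation}\label{eq:GS}
E_\infty:=\sup_{Q}\Big(\rho\min\big\{H(Q_X),\max\{H(Q_Y),H(Q_{X|Y})\}\big\}-D(Q\|P)\Big),
\end{equation}
where $Q$ ranges over the joint PMFs.

It turns out that \eqref{eq:GS} is only a lower bound on the two-stage exponent. In this paper we find the correct value, and we solve the problem for any number $k$ of stages that alternate between the two sequences. All alphabets are finite. Our results are as follows.
\begin{enumerate}[1)]
\item For every memoryless source, every $\rho>0$ and every $k$, Theorem~\ref{thm:main} gives a single-letter formula for the $k$-stage exponent $E_k$. In the setting of \cite{GS} it reads
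\begin{align}\label{eq:E2}
E_2=\min_{R\ge0}\max\Big\{&\rho H_{\frac1{1+\rho}}(X|Y),\ \max_Q\big(\rho\min\{R,H(Q_Y)\}-D(Q\|P)\big),\nonumber\\
&\sup_{Q:\,H(Q_Y)>R}\big(\rho H(Q_X)-D(Q\|P)\big)\Big\}.
\end{align}
As $k$ grows, $E_k$ decreases to \eqref{eq:GS}. The two formulas already differ for a binary erasure channel, and the ratio $E_2/E_\infty$ is unbounded over sources (Proposition~\ref{prop:example}).

\item For strictly positive $P$, Theorem~\ref{thm:class} determines when $E_2=E_\infty$. If $P$ is regular (Definition~\ref{def:regular}) and $E_\infty>\rho H_{\frac1{1+\rho}}(X|Y)$, then by Theorem~\ref{thm:sharp} the least $\rho$-th moment $M_k(n)$ satisfies
\begin{equation}\label{eq:expansion}
\log M_k(n)=nE_\infty-\frac{1+\rho}{2}\log n+(\gamma+o(1))\frac{n}{k^2}+O(1)
\end{equation}
as $n$ and $k$ tend to infinity at any relative speed. The constant $\gamma>0$ is given in \eqref{eq:gamma}. For these sources no fixed number of stages attains \eqref{eq:GS}.

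\item For functions of a stationary, irreducible and aperiodic finite Markov chain, the $k$-stage exponent exists. It is within $O(1/\ell)$ of the normalized memoryless exponent of the $\ell$-block marginal (Theorem~\ref{thm:markov}). This addresses the first question in Section~V of \cite{GS}.
\end{enumerate}

The step of \cite{GS} that fails is Lemma~3, according to which knowledge of the joint type saves at most a polynomial factor. In ordinary guessing one proves this by interleaving the lists designed for the different types. Here some of those lists concern $X^n$ and others concern $Y^n$, so the interleaved strategy has more than two stages. With unlimited stages the obstacle disappears, and the case $k=\infty$ of Theorem~\ref{thm:main} is essentially due to \cite{GL,GS}. Theorems~1 and~2 of \cite{GS} do not depend on that lemma.

Unrestricted alternation between lists was used by Merhav and Arikan \cite{MA} for a wiretapper who attacks both a message and a key. Christiansen, Duffy, du Pin Calmon and M\'edard \cite{CDCM} proved that round-robin guessing is asymptotically optimal for finding some out of several independent strings. These works place no limit on the number of switches. For ordinary guessing of Markov sources see \cite{MS}, and for recent results on tail exponents with free side information see \cite{GMT}.

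Among our tools, the ordering by empirical entropy comes from \cite{AM}. The tilting estimates in Appendix~\ref{app:cover} follow the approach of \cite{BR} and \cite[Lemma~47]{PPV}. The integral that produces $\gamma$ is the passage time through a narrow channel, familiar from the theory of intermittency \cite{PM}.

\section{Preliminaries}

Logarithms are natural, and $\rho>0$ is fixed. We use the following notation.
\begin{itemize}
\item $\alpha:=\frac1{1+\rho}$, $d:=|\set X||\set Y|$, $L:=\log\max\{|\set X|,|\set Y|\}$, and $[1:m]:=\{1,\dots,m\}$.
\item $Q$ ranges over the PMFs on $\set X\times\set Y$. Its marginals are $Q_X$ and $Q_Y$, and its $n$-fold product is $Q^n$. We set $\sup\emptyset=-\infty$ and $\min\emptyset=\infty$.
\item The R\'enyi entropies and the Arimoto--R\'enyi conditional entropy of $P$, multiplied by $\rho$, are
\begin{gather*}
A:=\rho H_\alpha(X)=(1+\rho)\log\sum_xP_X(x)^\alpha,\qquad B:=\rho H_\alpha(Y),\\
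C:=\rho H_\alpha(X|Y)=\log\sum_y\Big(\sum_xP(x,y)^\alpha\Big)^{1+\rho}.
\end{gather*}
\end{itemize}

By the Gibbs variational principle (applied twice in the case of $C$), the numbers $A$, $B$ and $C$ are the maxima over $Q$ of $\rho h-D(Q\|P)$, with $h=H(Q_X)$, $H(Q_Y)$ and $H(Q_{X|Y})$, respectively. Since $H(Q_{X|Y})\le H(Q_X)$, it follows that \eqref{eq:GS} can be written as
\begin{equation}\label{eq:Finf}
E_\infty=\max\{C,F_\infty\},\qquad F_\infty:=\max_Q\big(\rho\min\{H(Q_X),H(Q_Y)\}-D(Q\|P)\big).
\end{equation}
Note that $F_\infty\le\min\{A,B\}$.

We need three facts from the method of types \cite[Ch.~11]{CT}. There are at most $(n+1)^d$ joint types. The type $Q$ has probability at most $e^{-nD(Q\|P)}$. At most $(n+1)^de^{nr}$ sequences in $\set X^n$, or in $\set Y^n$, have empirical entropy at most $r$.

A \emph{ranking function} on a set of size $m$ is a bijection onto $[1:m]$.

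\begin{proposition}[Arikan \cite{Arikan}]\label{prop:arikan}
For nonnegative weights $p$ on a set of size $m$, every ranking function $g$ satisfies
\[
\sum_xp(x)g(x)^\rho\ge(1+\log m)^{-\rho}\Big(\sum_xp(x)^\alpha\Big)^{1+\rho}.
\]
Ranking by decreasing weight makes the left side at most $(\sum_xp(x)^\alpha)^{1+\rho}$.
\end{proposition}

\begin{definition}[$k$-stage guessing]
A \emph{$k$-stage schedule} consists of $k$ finite lists, possibly empty. The \emph{target} of Stage~$j$ is $X^n$ if $k-j$ is even and $Y^n$ otherwise, and list $j$ consists of candidates for that target. Every element of $\set X^n$ must occur as a candidate for $X^n$.

The guesser tests the entries in order until the first affirmative answer, which comes at time $T$. If this answer reveals $Y^n$, the guesser goes on to guess $X^n$ in an order that may depend on $Y^n$. Let $G$ be the total number of guesses up to the correct guess of $X^n$. We define
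\[
M_k(n):=\min\E[G^\rho],\qquad U_k(n):=\min\E[T^\rho].
\]
Both are nonincreasing in $k$, and $M_\infty(n)$ and $U_\infty(n)$ denote their infima over $k$.
\end{definition}

For $k=2$ this is the model of \cite[Section~IV]{GS}: if $Y^n$ is not on the first list, the whole list is paid for before $X^n$ is guessed.

Let $V(n)$ be the least $\rho$-th moment for guessing $X^n$ when $Y^n$ is known. Let $P_n$ be the joint PMF of $(X^n,Y^n)$, and let $C(P_n)$ be the quantity $C$ computed for $P_n$. Proposition~\ref{prop:arikan} gives
\begin{equation}\label{eq:V}
(1+nL)^{-\rho}e^{C(P_n)}\le V(n)\le e^{C(P_n)}.
\end{equation}
In the i.i.d.\ case, $C(P_n)=nC$.

\begin{lemma}\label{lem:split}
For every joint PMF of $(X^n,Y^n)$ and every $k\in\naturals\cup\{\infty\}$,
\[
\max\{U_k(n),V(n)\}\le M_k(n)\le2^\rho\big(U_k(n)+V(n)\big).
\]
\end{lemma}
\begin{proof}
Clearly $G\ge T$. For each value of $Y^n$, the order in which the elements of $\set X^n$ are first tested is a ranking function, and $G$ is at least the rank of $X^n$. Hence $\E[G^\rho]\ge V(n)$. For the upper bound, use a schedule that attains $U_k(n)$, and once $Y^n$ is found use the ranking functions $g(\cdot|y^n)$ that attain $V(n)$. Then $G\le T+g(X^n|Y^n)$.
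\end{proof}

Until Section~\ref{sec:markov}, the pairs $(X_i,Y_i)$ are i.i.d.\ according to $P$.

\section{Two-Stage Guessing: Erasure Sources}

We first show by a direct argument that two stages need not attain \eqref{eq:GS}. Let $\rho=1$, and let $(Y,Z)$ be uniform on $[1:m]\times[1:l]$. An independent coin sets $X=(Y,Z)$ with probability $p$, and $X=*$ otherwise. Then
\[
A=2\log\big(\sqrt{1-p}+\sqrt{pml}\big),\quad B=\log m,\quad C=2\log\big(\sqrt{1-p}+\sqrt{pl}\big).
\]
Among the PMFs $Q\ll P$ with $Q_X(*)=1-u$, the symmetric one maximizes both marginal entropies and minimizes the divergence. Writing $H_b$ and $D_b$ for the binary entropy and divergence, we therefore have
\begin{equation}\label{eq:erasure}
F_\infty=\max_{0\le u\le1}\Big(\min\{\log m,\ H_b(u)+u\log(ml)\}-D_b(u\|p)\Big).
\end{equation}

\begin{proposition}\label{prop:example}
For these sources and $\rho=1$,
\begin{equation}\label{eq:exlower}
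M_2(n)\ge\frac{e^{n\min\{A,B\}}}{4(1+nL)}.
\end{equation}
In particular:
\begin{enumerate}[a)]
\item If $m=2$, $l=1$ and $p=\frac19$, the two-stage exponent is $\log2$, whereas $E_\infty<\log 2$.
\item If $m\ge2$, $\log l\ge(\log m)^2$ and $p=\frac1l$, the two-stage exponent is at least $\log m$, whereas $E_\infty\le1+\log4$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\set G\subseteq\set Y^n$ be the set of entries of the first list. Suppose that $|\set G|\ge m^n/2$, and extend the list to a ranking function on $\set Y^n$. Stage~1 costs at least half the rank of $Y^n$. As $Y^n$ is uniform, $\E[G]\ge m^n/4$.

Suppose now that $|\set G|<m^n/2$, and let $\vartheta(x^n):=\prob[Y^n\notin\set G\mid X^n=x^n]$. On the event $Y^n\notin\set G$, Stage~2 uses one fixed ranking function. By Proposition~\ref{prop:arikan} and $\sqrt\vartheta\ge\vartheta$,
\[
(1+nL)\,\E[G]\ge\Big(\sum_{x^n}\sqrt{P_X^n(x^n)}\;\vartheta(x^n)\Big)^2.
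\]
On the sequences with a given erasure pattern, $P_X^n$ is constant. Since the pattern is independent of $Y^n$, the average of $\vartheta$ over these sequences is $\prob[Y^n\notin\set G]>\frac12$. The right side is thus at least $e^{nA}/4$, which proves \eqref{eq:exlower}.

In Item~a), $A=B=\log2$, and the exponent $\log 2$ is attained by skipping Stage~1. On the other hand, $C=\log\frac{9+4\sqrt2}{9}<\log2$. The objective in \eqref{eq:erasure} is below $\log2$ for $u\ne p$, and also for $u=p$ because $H(X)<A$. Hence $E_\infty<\log2$.

In Item~b), $A\ge\log m$ and $C\le\log4$. Since $D_b(u\|p)\ge u\log l-H_b(u)$,
\[
F_\infty\le\log4+\max_u\min\{\log m-u\log l,\ u\log m\}=\log4+\frac{(\log m)^2}{\log(ml)}\le\log4+1.\qedhere
\]
\end{proof}

In Item~a), $C\approx0.704$ bits, and the choice $u=\frac14$ gives $F_\infty>0.89$ bits. Numerically, $E_\infty\approx0.922$ bits, against a two-stage exponent of $1$ bit. A two-stage guesser who is told the joint type does attain \eqref{eq:GS}, by either skipping Stage~1 or exhausting the type class of $Y^n$. The example therefore also refutes Lemma~3 of \cite{GS}.

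\section{Multi-Stage Guessing: Arbitrary $(X,Y)$}

For finite $k$, a \emph{threshold vector} $\boldsymbol R$ is a sequence $0=R_0\le R_1\le\dots\le R_k=L$. Let $h_j(Q)$ be $H(Q_X)$ or $H(Q_Y)$, according to the target of Stage~$j$. Define
\begin{align}
\tau_{\boldsymbol R}(Q)&:=\min_{j\in[1:k]:\ h_j(Q)\le R_j}\max\{R_{j-1},h_j(Q)\},\label{eq:tau}\\
\Phi(\boldsymbol R)&:=\sup_Q\big(\rho\,\tau_{\boldsymbol R}(Q)-D(Q\|P)\big),\qquad F_k:=\inf_{\boldsymbol R}\Phi(\boldsymbol R).\label{eq:Fk}
\end{align}
The index $j=k$ is always admissible in \eqref{eq:tau}. The term $R_{j-1}$ accounts for the guesses spent before Stage~$j$ begins.

\begin{theorem}\label{thm:main}
Let $(X^n,Y^n)$ be i.i.d.\ according to any PMF $P$ on $\set X\times\set Y$. For all $\rho>0$ and $k\in\naturals\cup\{\infty\}$,
\[
\lim_{n\to\infty}\frac1n\log U_k(n)=F_k,\qquad\lim_{n\to\infty}\frac1n\log M_k(n)=E_k:=\max\{C,F_k\}.
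\]
For finite $k$ the infimum in \eqref{eq:Fk} is attained, and for $k\ge2$,
\begin{equation}\label{eq:grid}
0\le F_k-F_\infty\le\frac{\rho L}{k-1}.
\end{equation}
\end{theorem}

For $k=2$, $\tau_{\boldsymbol R}(Q)$ equals $H(Q_Y)$ if $H(Q_Y)\le R_1$, and it equals $\max\{R_1,H(Q_X)\}$ otherwise. This yields \eqref{eq:E2}. The direct part of the proof uses the following schedule.

\medskip
\noindent\underline{Algorithm 1 (schedule for a threshold vector $\boldsymbol R$)}: In Stage~$j$, test all candidates for the target whose empirical entropy is at most $R_j$, in nondecreasing order of empirical entropy.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:split} and \eqref{eq:V}, the claim on $M_k(n)$ follows from the claim on $U_k(n)$. Let $k$ be finite first.

We begin with the direct part. Let $(X^n,Y^n)$ have joint type $Q$, and let $j$ attain the minimum in \eqref{eq:tau}. Algorithm~1 receives an affirmative answer in Stage~$j$ at the latest, so
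\[
T\le(n+1)^d\Big(\sum_{i=1}^{j-1}e^{nR_i}+e^{nh_j(Q)}\Big)\le k(n+1)^de^{n\tau_{\boldsymbol R}(Q)}.
\]
Summing over the types gives $U_k(n)\le k^\rho(n+1)^{d(1+\rho)}e^{n\Phi(\boldsymbol R)}$. Hence $\limsup\frac1n\log U_k(n)\le F_k$.

For the converse, take an optimal schedule for each $n$, and let $T_j$ be the total length of its first $j$ lists. Pass to a subsequence along which $\frac1n\log U_k(n)$ tends to its limit inferior and the limits
\[
R_j:=\lim\min\big\{L,\tfrac1n\log\max\{1,T_j\}\big\},\qquad 1\le j<k,
\]
exist. They define a threshold vector $\boldsymbol R$.

Fix $Q\ll P$ and $0<r<\tau_{\boldsymbol R}(Q)$. Let $j$ be the least index with $R_j>r$. For large $n$, the first $\lfloor e^{nr}\rfloor$ entries of the schedule belong to Stages $1,\dots,j$, and Stage~$i$ supplies at most $\exp(n\min\{R_i,r\}+o(n))$ of them. Moreover,
\[
h_i(Q)>\min\{R_i,r\}\qquad\text{for all }i\le j.
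\]
Indeed, otherwise $i$ would be admissible in \eqref{eq:tau}, and $R_{i-1}\le r$ would give $\tau_{\boldsymbol R}(Q)\le r$.

By the asymptotic equipartition property, a set whose rate is below the entropy has vanishing probability. Thus $Q^n[T>e^{nr}]\to1$. Under $Q^n$, the ratio $\frac1n\log(Q^n/P^n)$ tends to $D(Q\|P)$ in probability, so a change of measure yields
\[
\E[T^\rho]\ge e^{n\rho r}\,P^n[T>e^{nr}]\ge\exp\big(n\rho r-nD(Q\|P)-o(n)\big).
\]
Let $r\uparrow\tau_{\boldsymbol R}(Q)$. (If $\tau_{\boldsymbol R}(Q)=0$, the resulting bound holds because $T\ge1$.) Taking the supremum over $Q$ gives
\[
\liminf\tfrac1n\log U_k(n)\ge\Phi(\boldsymbol R)\ge F_k.
\]
Together with the direct part, this also shows that $\boldsymbol R$ attains the infimum.

We next prove \eqref{eq:grid}. Put $h:=\min\{H(Q_X),H(Q_Y)\}$. The left inequality follows from $\tau_{\boldsymbol R}(Q)\ge h$. For the right one, take $R_j=jL/(k-1)$ for $j<k$, and choose $i\in[1:k-1]$ with $R_{i-1}\le h\le R_i$. One of the Stages $i$ and $i+1$ has a target of entropy $h$. Hence $\tau_{\boldsymbol R}(Q)\le R_i\le h+L/(k-1)$.

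Finally, let $k=\infty$. The direct part follows from \eqref{eq:grid} and $U_\infty(n)\le U_k(n)$. For the converse, any sequence of schedules satisfies $Q^n[T>e^{nr}]\to1$ when $r<h$, and the same change of measure applies.
\end{proof}

\section{Multi-Stage Guessing: Positive Joint PMFs}

We now compare $F_k$ with $F_\infty$ when $P(x,y)>0$ for all $(x,y)$. The objective in \eqref{eq:Finf} is strictly concave, so it has a unique maximizer $Q^*$.

\begin{definition}[Regular PMF]\label{def:regular}
A positive PMF $P$ is \emph{regular} if $F_\infty<\min\{A,B\}$ and neither $Q_X^*$ nor $Q^*_Y$ is uniform.
\end{definition}

For $s,t\ge0$ and real $a,b$, let
\begin{align}
\Lambda(s,t)&:=\max_Q\big(sH(Q_X)+tH(Q_Y)-D(Q\|P)\big),\label{eq:Lambda}\\
I(a,b)&:=\min\{D(Q\|P):H(Q_X)\ge a,\ H(Q_Y)\ge b\}.\nonumber
\end{align}
The function $I$ is convex, because the divergence is convex and the entropies are concave.

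\begin{lemma}\label{lem:tilt}
Let $P$ be positive.
\begin{enumerate}[a)]
\item The maximizer $Q^{s,t}$ in \eqref{eq:Lambda} is unique. It is the only positive PMF $Q$ for which $P/(QQ_X^sQ_Y^t)$ is constant, and it satisfies
\begin{equation}\label{eq:tilt}
P(x,y)=e^{\Lambda(s,t)}\,Q(x,y)\,Q_X(x)^s\,Q_Y(y)^t.
\end{equation}
For $s,t>0$ it is smooth in $(s,t)$, and $\nabla\Lambda(s,t)=\big(H(Q_X^{s,t}),H(Q_Y^{s,t})\big)$.
\item If $F_\infty<\min\{A,B\}$, then $Q^*=Q^{s^*,t^*}$ for some $s^*,t^*>0$ with $s^*+t^*=\rho$. Moreover, $\Lambda(s^*,t^*)=F_\infty$ and $H(Q_X^*)=H(Q_Y^*)=:r^*$.
\item If $P$ is regular, then $(s^*,t^*)$ is unique and $\nabla^2\Lambda(s^*,t^*)$ is positive definite. Each $(a,b)$ near $(r^*,r^*)$ equals $\nabla\Lambda(s,t)$ for a point $(s,t)$ near $(s^*,t^*)$ that is smooth in $(a,b)$, and
\begin{equation}\label{eq:legendre}
I(a,b)=sa+tb-\Lambda(s,t),\qquad\nabla I(a,b)=(s,t).
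\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:tilt}.
\end{proof}

For regular $P$, we define
\begin{equation}\label{eq:gamma}
\kappa:=(1,1)\,\big(\nabla^2\Lambda(s^*,t^*)\big)^{-1}(1,1)^{\top},\qquad\gamma:=\frac{8\pi^2}{\kappa}\Big(\frac{s^*t^*}{\rho}\Big)^2.
\end{equation}

\begin{theorem}\label{thm:class}
For a positive PMF $P$ and $\rho>0$, one of the following cases applies.
\begin{enumerate}[a)]
\item $F_\infty=\min\{A,B\}$, or $Q^*_X$ is uniform. Then $F_2=F_\infty$.
\item $F_\infty<\min\{A,B\}$ and $Q_Y^*$ is uniform. Then $F_2>F_3=F_\infty$.
\item $P$ is regular. Then $F_k>F_\infty$ for all finite $k$, and $k^2(F_k-F_\infty)\to\gamma$.
\end{enumerate}
Consequently, \eqref{eq:GS} is the two-stage exponent of $P$ if and only if Case~a) applies or $C\ge F_2$.
\end{theorem}

Case~c) follows from a sharper statement, which holds uniformly in $k$.

\begin{theorem}\label{thm:sharp}
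Let $P$ be regular and let $\eta\in(0,1)$. There are constants $K$, $k_0$ and $n_0$, depending only on $P$, $\rho$ and $\eta$, such that for all $n\ge n_0$ and $k_0\le k\le\infty$,
\begin{equation}\label{eq:sharp}
\frac1K\,e^{(1-\eta)\gamma n/k^2}\le\frac{U_k(n)}{n^{-(1+\rho)/2}\,e^{nF_\infty}}\le K\,e^{(1+\eta)\gamma n/k^2}.
\end{equation}
If also $C<F_\infty$, the same holds for $M_k(n)$.
\end{theorem}

The last assertion follows from \eqref{eq:sharp}, Lemma~\ref{lem:split} and \eqref{eq:V}. It is the precise form of \eqref{eq:expansion}. Since $M_k(n)$ is monotone in $k$, it implies the following.

\begin{corollary}
If $P$ is regular and $C<F_\infty$, then $M_\infty(n)=\Theta\big(n^{-(1+\rho)/2}e^{nE_\infty}\big)$. Moreover, $M_{k_n}(n)=O(M_\infty(n))$ if and only if $\liminf k_n/\sqrt n>0$.
\end{corollary}

To see that such sources exist, keep $P_X$ from Proposition~\ref{prop:example}a), identify $\set X$ with $\{1,2,*\}$, and set
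\[
P_{Y|X}(1|1)=P_{Y|X}(2|2)=1-\xi,\qquad P_{Y|X}(1|*)=\tfrac12+\xi.
\]
For $\rho=1$ and $\xi=0$ we have $C<F_\infty<\min\{A,B\}$. This persists for small $\xi>0$, since all four quantities are continuous in $P$. (For $F_\infty$, use that $D$ is jointly lower semicontinuous and that $D(Q\|\cdot)$ is continuous where finite.) The marginal $Q_X^*$ is not uniform because $r^*\le\log2$. If $Q_Y^*$ were uniform, \eqref{eq:tilt} would give $Q^*_{Y|X}=P_{Y|X}$ and $Q_X^*(1)=Q_X^*(2)$, and hence the contradiction $Q_Y^*(1)>\frac12$.

\begin{proof}[Proof of Theorem~\ref{thm:class}, given Theorem~\ref{thm:sharp}]
We have $F_2\le F_1=A$, and the choice $R_1=L$ gives $F_2\le B$. This settles the case $F_\infty=\min\{A,B\}$. Assume from now on that $F_\infty<\min\{A,B\}$.

Suppose that $Q_X^*$ is uniform, so that $r^*=\log|\set X|$. By Lemma~\ref{lem:tilt}a), $Q^*=Q^{0,t^*}$. For $k=2$ and $R_1=r^*$ we have $\tau_{\boldsymbol R}(Q)=\min\{r^*,H(Q_Y)\}$. Therefore
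\[
\rho\,\tau_{\boldsymbol R}(Q)-D(Q\|P)\le s^*r^*+t^*H(Q_Y)-D(Q\|P)\le\rho r^*-D(Q^*\|P)=F_\infty,
\]
which completes Case~a).

Suppose that $Q_Y^*$ is uniform, so that $r^*=\log|\set Y|$. For $k=3$ and $R_1=R_2=r^*$ we have $\tau_{\boldsymbol R}(Q)=\min\{r^*,H(Q_X)\}$, and the symmetric argument gives $F_3=F_\infty$. Now let $k=2$. If $R_1\ge r^*$, then $\Phi(\boldsymbol R)=B>F_\infty$. If $R_1<r^*$, then $\tau_{\boldsymbol R}(Q)\ge H(Q_X)$ for all $Q$ near $Q^*$. The concave function $\rho H(Q_X)-D(Q\|P)$ equals $F_\infty$ at $Q^*$ and has maximum $A>F_\infty$. It therefore exceeds $F_\infty$ at points arbitrarily near $Q^*$, so again $\Phi(\boldsymbol R)>F_\infty$. As the infimum over $\boldsymbol R$ is attained, $F_2>F_\infty$.

In the remaining case $P$ is regular. Letting $n\to\infty$ in \eqref{eq:sharp} gives $k^2(F_k-F_\infty)\to\gamma$. Since $F_k$ is nonincreasing, it exceeds $F_\infty$ for every finite $k$. The final assertion follows from $E_k=\max\{C,F_k\}$.
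\end{proof}

\subsection*{Proof of Theorem~\ref{thm:sharp}}

We measure time on the scale $N(r):=e^{nr}/\sqrt n$. The main contribution to $\E[T^\rho]$ comes from rates $r$ near $r^*$. During a stage, the sequence that is not being guessed falls behind, which raises this contribution. Stages near $r^*$ must therefore be short, and the proof counts how many are needed.

Let
\[
w(r):=F_\infty-\rho r+I(r,r).
\]
This function is convex, and Lemma~\ref{lem:tilt} gives $w(r^*)=w'(r^*)=0$ and $w''(r^*)=\kappa$. Fix $\theta\in(1,2]$ with $\theta^{12}\le1+\eta$. Choose $W:=[r^*-\delta,r^*+\delta]\subset(0,L)$ so short that \eqref{eq:legendre} holds on $W^2$ and
\begin{gather}
\partial_aI/s^*,\ \partial_bI/t^*\in[\theta^{-1},\theta]\quad\text{on }W^2,\label{eq:W1}\\
\tfrac\kappa4(r-r^*)^2\le w(r)\le\kappa(r-r^*)^2,\qquad|w'(r)|\le\tfrac12(1-\theta^{-1})\min\{s^*,t^*\}\quad\text{on }W.\label{eq:W2}
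\end{gather}
Below, $K$ denotes constants that may change from line to line and depend only on $P$, $\rho$, $\theta$ and $\delta$.

\begin{lemma}\label{lem:cover}
If $\delta$ is small enough, the following holds for all large $n$.
\begin{enumerate}[a)]
\item If $a,b\in W$ and the sets $\set A\subseteq\set X^n$ and $\set B\subseteq\set Y^n$ satisfy $|\set A|\le N(a)$ and $|\set B|\le N(b)$, then
\[
\prob[X^n\notin\set A,\ Y^n\notin\set B]\ge\frac1{Kn}\,e^{-nI(a,b)}.
\]
\item There are increasing families $\set A(r)\subseteq\set X^n$ and $\set B(r)\subseteq\set Y^n$, $r\ge0$, of sets of size at most $KN(r)$. They contain all sequences of empirical entropy at most $r-\nu_n$, where $\nu_n:=\frac{d+1}n\log(n+1)$. For $r'\le r$ in $W$, they satisfy
\begin{align*}
\prob[X^n\notin\set A(r),\ Y^n\notin\set B(r')]&\le\frac Kn\,e^{-nI(r,r)+n\theta^2t^*(r-r')},\\
\prob[X^n\notin\set A(r'),\ Y^n\notin\set B(r)]&\le\frac Kn\,e^{-nI(r,r)+n\theta^2s^*(r-r')}.
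\end{align*}
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:cover}.
\end{proof}

Put $c_j:=t^*$ if Stage~$j$ targets $X^n$, and $c_j:=s^*$ otherwise. Two consecutive values of $1/c_j$ have average $\mu:=\rho/(2s^*t^*)$. For $\varepsilon>0$, let $q(r):=\varepsilon+w(r)$. The bound on $w'$ in \eqref{eq:W2} shows that, for $r,r'\in W$,
\begin{equation}\label{eq:slow}
|r'-r|\le\frac{2q(r)}{\min\{s^*,t^*\}}\quad\Longrightarrow\quad\theta^{-1}\le\frac{q(r')}{q(r)}\le\theta.
\end{equation}
The substitution $r=r^*+u\sqrt\varepsilon$ and dominated convergence give
\begin{equation}\label{eq:passage}
\int_W\frac{dr}{q(r)}\sim\pi\sqrt{\frac2{\kappa\varepsilon}}=\mu\sqrt{\frac\gamma\varepsilon}\qquad\text{as }\varepsilon\downarrow0.
\end{equation}

\emph{Converse part.} Take any schedule with finitely many stages. Let $T_j$ be the total length of its first $j$ lists, with $T_0=0$ and with the last $T_j$ replaced by $\infty$. The intervals
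\[
W_j:=\{r\in W:T_{j-1}<N(r)\le T_j\}
\]
partition $W$. For nonempty $W_j$, put $r_j:=\inf W_j$.

Let $r\in W_j$. Among the first $\lfloor N(r)\rfloor$ entries, at most $N(r)$ concern the target of Stage~$j$, and at most $T_{j-1}\le N(r_j)$ concern the other sequence. By Lemma~\ref{lem:cover}a) and \eqref{eq:W1},
\[
\prob[T>N(r)]\ge\frac1{Kn}\,e^{-nI(r,r)+n\theta^{-1}c_j(r-r_j)}.
\]
Substituting $z=N(r)$ in $\E[T^\rho]=\int_0^\infty\rho z^{\rho-1}\prob[T>z]\,dz$, we obtain
\begin{equation}\label{eq:lower}
\E[T^\rho]\ge\frac{e^{nF_\infty}}{Kn^{\rho/2}}\int_We^{n\psi(r)}dr,\qquad\psi(r):=\theta^{-1}c_j(r-r_j)-w(r)\quad(r\in W_j).
\end{equation}
Since $\psi\ge-w$, the integral is at least $1/(K\sqrt n)$. This proves the lower bound in \eqref{eq:sharp} for $\sqrt n<k\le\infty$, where $n/k^2<1$.

For $k\le\sqrt n$, take $\varepsilon:=\theta^{-6}\gamma/k^2$. If $r\in W_j$ and $\psi(r)\le\varepsilon$, then $r-r_j\le\theta q(r)/c_j$, and \eqref{eq:slow} gives $\int_{r_j}^rdv/q(v)\le\theta^2/c_j$. Summing over the stages,
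\[
\int_{\{\psi\le\varepsilon\}}\frac{dr}{q(r)}\le\theta^2\mu(k+1).
\]
By \eqref{eq:passage}, the integral over all of $W$ is $(\theta^3+o(1))\mu k$ as $k\to\infty$. Hence the integral over $\{\psi>\varepsilon\}$ is at least $k/K$ for $k\ge k_0$. As $q\ge\varepsilon$, this set has Lebesgue measure at least $\varepsilon k/K$, which is at least a constant multiple of $1/\sqrt n$. The integral in \eqref{eq:lower} is therefore at least $e^{n\varepsilon}/(K\sqrt n)$. Since $\theta^{-6}\ge1-\eta$, the lower bound follows.

\emph{Direct part.} It suffices to treat finite $k$, because $U_\infty(n)\le U_n(n)$. Take $\varepsilon:=\theta^{12}\gamma/k^2$, and let $w_0>0$ be the smaller of the two numbers $w(r^*\pm\delta/2)$.

\medskip
\noindent\underline{Algorithm 2 (schedule with short stages near $r^*$)}: Start with $R_0=0$ and with the target $X^n$, and alternate the targets.
\begin{enumerate}[a)]
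\item Choose thresholds that cross $[0,r^*-\delta]$ in a fixed number of steps, each of length at most $w_0/(2\rho)$.
\item Cross $W$ by the recursion $R_j:=\min\{r^*+\delta,\ R_{j-1}+\theta^{-4}q(R_{j-1})/c_j\}$.
\item Cross $[r^*+\delta,L+1]$ as in Step~a). If the last target is $Y^n$, add one stage with threshold $L+1$.
\item In Stage~$j$, test the untested members of $\set A(R_j)$ or $\set B(R_j)$, according to the target, in an order compatible with the nesting of the family.
\end{enumerate}

For large $n$ we have $\set A(0)=\set B(0)=\emptyset$ and $\set A(L+1)=\set X^n$, so this is a schedule.

We first count its stages. By \eqref{eq:slow}, each step in b) except the last contributes at least $\theta^{-5}/c_j$ to $\int_Wdr/q$. If there are $m$ steps in b), then \eqref{eq:passage} gives
\[
\theta^{-5}\mu(m-2)\le(\theta^{-6}+o(1))\mu k.
\]
The number of other stages is bounded independently of $k$ and $n$. The total is thus at most $k$ for $k\ge k_0$.

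Let $r\in[R_{j-1},R_j]$, and suppose that Stage~$j$ targets $X^n$; the other case is symmetric. An initial segment of the schedule consists of $\set A(r)$ and $\set B(R_{j-1})$, and its length is at most $K_1N(r)$ for a constant $K_1$. Hence
\[
\prob[T>K_1N(r)]\le p(r):=\prob[X^n\notin\set A(r),\ Y^n\notin\set B(R_{j-1})].
\]
Also $T\le K_1N(L+1)$. Integrating the tail,
\begin{equation}\label{eq:upper}
\E[T^\rho]\le K+Kn^{1-\rho/2}\int_0^{L+1}e^{n\rho r}p(r)\,dr.
\end{equation}

For a step in a) or c), put $v:=R_{j-1}-\nu_n$. The method of types gives $p(r)\le(n+1)^de^{-nI(v,v)}$. For large $n$ we have $|v-r^*|\ge\delta/2$, so $w(v)\ge w_0$ by convexity. The integrand in \eqref{eq:upper} is then at most $(n+1)^Ke^{n(F_\infty-w_0/2)}$. These steps are negligible, and so is the additive constant in \eqref{eq:upper}, because $F_\infty\ge\rho\min\{H(X),H(Y)\}>0$.

For a step in b), \eqref{eq:slow} gives
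\[
\theta^2c_j(r-R_{j-1})\le\theta^{-2}q(R_{j-1})\le\theta^{-1}q(r)\le\varepsilon+\theta^{-1}w(r).
\]
By Lemma~\ref{lem:cover}b) and \eqref{eq:W2},
\[
\int_We^{n\rho r}p(r)\,dr\le\frac Kn\,e^{n(F_\infty+\varepsilon)}\int_We^{-n(1-\theta^{-1})w(r)}dr\le Kn^{-3/2}e^{n(F_\infty+\varepsilon)}.
\]
Inserting this in \eqref{eq:upper} proves the upper bound in \eqref{eq:sharp}. \qed

\section{Multi-Stage Guessing: Markov and Hidden Markov Sources}\label{sec:markov}

Let $(X_i,Y_i)$ be a fixed function of $Z_i$, where $(Z_i)$ is a stationary, irreducible and aperiodic finite Markov chain with stationary PMF $\pi$. Put $c:=\max\{2,1/\min_z\pi(z)\}$. Choose an integer $\lambda\ge0$ such that every $(\lambda+1)$-step transition probability into a state $z$ is at least $\pi(z)/2$. We write $F_k(P_\ell)$ and $E_k(P_\ell)$ for the quantities of Theorem~\ref{thm:main}, computed for the block PMF $P_\ell$ on $\set X^\ell\times\set Y^\ell$.

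\begin{theorem}\label{thm:markov}
For such a source, every $\rho>0$ and every $k\in\naturals\cup\{\infty\}$, the limit $\bar E_k:=\lim_n\frac1n\log M_k(n)$ exists, and
\[
\Big|\bar E_k-\frac{E_k(P_\ell)}{\ell}\Big|\le\frac{\log c+2\rho\lambda L}{\ell}\qquad\text{for all }\ell\in\naturals.
\]
\end{theorem}
\begin{proof}
Let $u$ and $v$ be words over $\set X\times\set Y$. Conditioning on the state in which $v$ starts gives
\begin{equation}\label{eq:decouple}
\prob[uv]\le c\,\prob[u]\,\prob[v],\qquad\sum_{|z|=\lambda}\prob[uzv]\ge c^{-1}\,\prob[u]\,\prob[v].
\end{equation}
Both $U_k$ and $e^C$ are monotone and homogeneous of degree one in the underlying measure. Deleting a position from both sequences does not increase $U_k$, since one may delete it from every entry of the schedule. It increases $C$ by at most $\rho L$. Indeed, if $(x_0,y_0)$ denotes the deleted pair, then subadditivity of $z\mapsto z^\alpha$ and convexity of $z\mapsto z^{1+\rho}$ give, for any PMF $p$,
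\[
\sum_y\Big(\sum_x\Big(\sum_{x_0,y_0}p\Big)^\alpha\Big)^{1+\rho}\le\sum_y\Big(\sum_{y_0}\sum_{x,x_0}p^\alpha\Big)^{1+\rho}\le|\set Y|^\rho\sum_{y,y_0}\Big(\sum_{x,x_0}p^\alpha\Big)^{1+\rho}.
\]

For the upper bound, let $m=\lceil n/\ell\rceil$. By the first inequality in \eqref{eq:decouple}, $U_k(n)$ is at most $c^m$ times its value for $m$ independent blocks with PMF $P_\ell$. Likewise, $C(P_n)\le m(C(P_\ell)+\log c)+\rho\ell L$.

For the lower bound, keep $m=\lfloor n/(\ell+\lambda)\rfloor$ blocks of length $\ell$, separated by gaps of length $\lambda$, and delete all other positions. By the second inequality in \eqref{eq:decouple}, the joint PMF of these blocks is at least $c^{-m}P_\ell^m$. Thus $U_k(n)$ is at least $c^{-m}$ times its value for $m$ independent blocks, and $C(P_n)\ge m(C(P_\ell)-\log c)-\rho L(n-m\ell)$.

Theorem~\ref{thm:main}, Lemma~\ref{lem:split} and \eqref{eq:V} now yield
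\[
\frac{E_k(P_\ell)-\log c-\rho\lambda L}{\ell+\lambda}\le\liminf_n\frac{\log M_k(n)}n\le\limsup_n\frac{\log M_k(n)}n\le\frac{E_k(P_\ell)+\log c}{\ell}.
\]
Since $0\le E_k(P_\ell)\le\rho\ell L$, both ends are within $(\log c+2\rho\lambda L)/\ell$ of $E_k(P_\ell)/\ell$. Letting $\ell\to\infty$ shows that the limit exists.
\end{proof}

\section{Summary and Outlook}

The guessing exponent depends on how often the guesser may switch between the two sequences. We determined it for every number of stages, for memoryless sources (Theorem~\ref{thm:main}) and, in multi-letter form, for functions of stationary, irreducible and aperiodic finite Markov chains (Theorem~\ref{thm:markov}). For positive PMFs we characterized when two stages attain \eqref{eq:GS} (Theorem~\ref{thm:class}). For regular PMFs with $C<F_\infty$ we obtained the expansion \eqref{eq:expansion} (Theorem~\ref{thm:sharp}). The following questions are not settled here:
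\begin{enumerate}[1)]
\item the polynomial prefactor of $M_k(n)$ for fixed $k\ge2$;
\item the analogues of Theorems~\ref{thm:class} and~\ref{thm:sharp} for PMFs with zeros and for sources with memory;
\item the exponent when several ancillary sequences may be guessed.
\end{enumerate}

\appendices

\section{Proof of Lemma~\ref{lem:tilt}}\label{app:tilt}

The objective in \eqref{eq:Lambda} is continuous and strictly concave. At a boundary point of the simplex, its derivative in the direction of $P$ is $+\infty$. The maximizer is therefore the unique stationary point in the interior. Stationarity says that $\log(P/Q)-s\log Q_X-t\log Q_Y$ is constant, and averaging over $Q$ identifies the constant as $\Lambda(s,t)$. On the tangent space of the simplex, the Hessian of the objective is $-\mathsf M$ with $\mathsf M$ positive definite. The implicit function theorem gives smoothness, and differentiating \eqref{eq:Lambda} at the stationary point gives $\nabla\Lambda$. This proves Item~a).

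The objective is concave in $Q$ and linear in $(s,t)$, so the minimax theorem gives
\[
F_\infty=\min_{0\le s\le\rho}\Lambda(s,\rho-s).
\]
The values at the endpoints are $B$ and $A$. Under the assumption of Item~b), a minimizer $s^*$ is therefore interior. The derivative vanishes there, so the two marginal entropies of $Q^{s^*,t^*}$ agree, where $t^*=\rho-s^*$. This PMF then attains the maximum in \eqref{eq:Finf}, and so it is $Q^*$.

For Item~c), differentiating the stationarity condition gives $\nabla^2\Lambda=\mathsf J^\top\mathsf M^{-1}\mathsf J$. The columns of $\mathsf J$ are the gradients of the two entropies on the tangent space, namely $-\log Q_X$ and $-\log Q_Y$ modulo constants. A function of $x$ plus a function of $y$ is constant on $\set X\times\set Y$ only if both are constant. Regularity thus makes the columns independent at $Q^*$. This proves positive definiteness and, by \eqref{eq:tilt}, uniqueness of $(s^*,t^*)$.

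By the inverse function theorem, $\nabla\Lambda$ has a smooth local inverse. If $(a,b)=\nabla\Lambda(s,t)$, then every $Q$ that is feasible for $I(a,b)$ satisfies $D(Q\|P)\ge sa+tb-\Lambda(s,t)$, with equality for $Q^{s,t}$. This is the first identity in \eqref{eq:legendre}, and differentiating it gives the second.

\section{Proof of Lemma~\ref{lem:cover}}\label{app:cover}

For $(a,b)\in W^2$, let $(s,t)=\nabla I(a,b)$ and $Q=Q^{s,t}$. Put
\[
S:=-\log Q_X^n(X^n)-na,\qquad S':=-\log Q_Y^n(Y^n)-nb.
\]
Both have mean zero under $Q^n$. By \eqref{eq:tilt} and \eqref{eq:legendre},
\begin{equation}\label{eq:RN}
P^n=Q^n\exp\big(-nI(a,b)-sS-tS'\big).
\end{equation}
By regularity there are symbols $x_0,x_1,y_0,y_1$ for which
\[
\beta:=\log\frac{Q_X(x_0)}{Q_X(x_1)},\qquad\beta':=\log\frac{Q_Y(y_0)}{Q_Y(y_1)}
\]
are nonzero at $Q^*$. For small $\delta$, the numbers $|\beta|$, $|\beta'|$, $s$, $t$ and all $Q(x,y)$ are bounded away from zero and infinity on $W^2$. All the estimates below are therefore uniform in $(a,b)$.

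We use the Kolmogorov--Rogozin inequality \cite{Rogozin} in the following form. Suppose that each of $n$ independent real random variables puts mass at most $1-\sigma$ on every interval of length $\omega>0$. Then their sum puts mass at most $K_0/\sqrt{n\sigma}$ on every such interval, where $K_0$ is an absolute constant. Given $X^n=x^n$, this applies to the summands of $S'$ with $\omega=|\beta'|/2$. Hence, for every interval $J$ of length one and all $x^n,y^n$,
\begin{equation}\label{eq:KR}
Q^n[S'\in J\mid X^n=x^n]\le\frac K{\sqrt n},\qquad Q^n[S\in J\mid Y^n=y^n]\le\frac K{\sqrt n},
\end{equation}
the second bound following by symmetry. In particular, $(S,S')$ falls in any given unit square with $Q^n$-probability at most $K/n$. Summing geometric series over unit intervals and unit squares gives, for all real $z$ and $z'$,
\begin{align}
|\{x^n:S\le z\}|&=\E_Q\big[e^{na+S}\,\mathbf 1\{S\le z\}\big]\le KN(a)e^z,\label{eq:count}\\
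P^n[S>z,\ S'>z']&\le\frac Kn\,e^{-nI(a,b)-sz-tz'}.\label{eq:tail}
\end{align}
The analogue of \eqref{eq:count} holds for $S'$.

\emph{Proof of Item~a).} Let $\Delta\ge1$ be an upper bound on $|\beta|$ and $|\beta'|$ over $W^2$. For $0\le z\le\sqrt n$, let $\set E$ be the event that both $S$ and $S'$ lie in $[z,z+\Delta]$. We claim that
\begin{equation}\label{eq:local}
Q^n[\set E]\ge\frac1{Kn},
\end{equation}
with $K$ independent of $z$.

Let $\zeta_{xy}$ be the number of occurrences of $(x,y)$ minus $nQ(x,y)$. These numbers sum to zero, so
\[
S=\sum_{x,y}\zeta_{xy}\log\frac{Q_X(x_0)}{Q_X(x)},\qquad S'=\sum_{x,y}\zeta_{xy}\log\frac{Q_Y(y_0)}{Q_Y(y)}.
\]
Set aside the three cells $(x_0,y_0)$, $(x_1,y_0)$ and $(x_0,y_1)$. Choose the counts of the other cells subject to $|\zeta_{xy}|\le\sqrt n$. This can be done in at least $n^{(d-3)/2}$ ways.

Of the three remaining cells, only $(x_1,y_0)$ enters $S$, with coefficient $\beta$, and only $(x_0,y_1)$ enters $S'$, with coefficient $\beta'$. We can thus choose integer counts for these two cells so that $\set E$ holds, and let $(x_0,y_0)$ complete the total to $n$. Then $|\zeta_{xy}|\le K\sqrt n$ for all cells, so for large $n$ we have constructed a type $\hat Q$ with $nD(\hat Q\|Q)\le K$. By Stirling's formula, its $Q^n$-probability is at least $n^{-(d-1)/2}/K$. This proves \eqref{eq:local}.

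Every $x^n$ with $S\ge z$ has $Q_X^n(x^n)\le e^{-na-z}$. By \eqref{eq:KR},
\[
Q^n[\set E,\ X^n\in\set A]\le|\set A|\,e^{-na-z}\frac K{\sqrt n}\le\frac{Ke^{-z}}n,
\]
and the same bound holds for $\set B$. Fix $z$ to be a constant so large that these two probabilities sum to at most half of the right side of \eqref{eq:local}. On $\set E$, \eqref{eq:RN} gives $P^n\ge Q^ne^{-nI(a,b)}/K$. Item~a) follows.

\emph{Proof of Item~b).} Let $\Gamma:=W\cap(r^*-\delta+\frac1n\mathbb Z)$. For $v\in\Gamma$, write $S_v$ and $S_v'$ for the statistics with $a=b=v$. Let $\set A(r)$ consist of the sequences of empirical entropy at most $r-\nu_n$, together with
\[
\bigcup_{v\in\Gamma}\big\{x^n:S_v\le-n\theta\max\{v-r,0\}\big\}.
\]
Define $\set B(r)$ in the same way from $S'_v$. Both families increase with $r$. By \eqref{eq:count},
\[
|\set A(r)|\le\frac{e^{nr}}{n+1}+KN(r)\Big(\sum_{v\in\Gamma,\,v\le r}e^{-n(r-v)}+\sum_{v\in\Gamma,\,v>r}e^{-n(\theta-1)(v-r)}\Big)\le KN(r),
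\]
and likewise for $\set B(r)$.

Given $r'\le r$ in $W$, choose $v\in\Gamma$ with $r-\frac1n<v\le r$. If $X^n\notin\set A(r)$ and $Y^n\notin\set B(r')$, then $S_v>0$ and $S'_v>-n\theta(r-r')$. The first bound of Item~b) now follows from \eqref{eq:tail}, because \eqref{eq:W1} gives $t\le\theta t^*$ and $nI(v,v)\ge nI(r,r)-K$. The second bound follows by symmetry.

\end{document}
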